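# Faster exact pricing for multi-period traffic routing in dense networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* OR in telecommunications; Routing; Column generation; Shortest paths; Fast matrix multiplication

**Abstract.** We study the pricing problem that arises when traffic is routed over $T$ time periods and each route change incurs a penalty that depends only on the period. Gamvros and Raghavan (2012) gave conditions under which lists of $K$ shortest paths contain an optimal solution, but these lists can be exponentially long. For a network with $n$ nodes and $m$ arcs, the best earlier bound known to us is $O(T^2(m+n\log n))$. We give a deterministic exact algorithm for directed networks without parallel arcs and with nonnegative integer data at most $W$. It uses $O(T^2n^2\log(nTW)/\min\{T,n\}^{\delta})$ operations, where $\delta>0$ is a very small absolute constant. This is an improvement by a polynomial factor when the network is dense, $T$ and $n$ are polynomially related, and $W$ is polynomially bounded. We also show that a similar improvement on sparse networks would give an exponential speedup for satisfiability with clauses of unrestricted width.

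## 1. Introduction

Moving a customer to a new route can be expensive for a communications provider. In satellite networks it interrupts the service, and contracts compensate the customer for the interruption. Routes must therefore be planned over several periods together.

Gamvros and Raghavan (2012) modeled this as the multi-period traffic routing (MPTR) problem and, with satellite configuration decisions added, the multi-period network planning (MPNP) problem. They solved both by branch-and-price-and-cut. A column is a *super-path*, which gives one customer a path in each period. The pricing problem is to find a super-path of lowest cost, penalties included. Their main results, Theorems 1 and 2, give sufficient conditions for a pricing graph built from the $K$ shortest paths of each period to contain such a super-path. The results hold on general graphs, but they do not bound $K$.

The conditions can be avoided by solving one shortest path problem for each interval of periods. On a dense network this takes $\Theta(T^2n^2)$ operations, because every arc is examined for every interval.

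In this paper we show that most of these examinations are unnecessary. For a network without parallel arcs and with nonnegative integer data at most $W$, we build a pricing graph that always contains a lowest cost super-path using

$$O\!\left(\frac{T^2n^2\log(nTW)}{\min\{T,n\}^{\delta}}\right) \tag{1}$$

operations, for an absolute constant $\delta>0$. The network may have cycles, and its costs and available arcs may change arbitrarily between periods. For $T=n$ and polynomially bounded data, the worst-case bound falls from $O(n^4)$ to $O(n^{4-\delta}\log n)$. The gain is asymptotic, and we do not claim that the method is practical. It does not improve the bound for sparse networks, where we identify an obstacle.

### 1.1. Related literature

Faragó and Syrotiuk (2003) gave a polynomial dynamic program for sequences of paths with a two-valued transition cost. The closest work to ours is that of Lamothe et al. (2023), who revisit the pricing problem of Gamvros and Raghavan and solve it with $O(T^2)$ shortest path computations. This gives the bound $O(T^2(m+n\log n))$, and we know of no better one. Limiting the number of links that may change between periods leads instead to NP-hard problems (Fluschnik et al., 2020).

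We build on recent advances in algebraic algorithms. Alman and Vassilevska Williams (2026) obtained a truly subcubic algorithm for all-pairs shortest paths. Our shortest path problems each have their own arc lengths, so that algorithm does not apply directly. Preprint (2026a) develops fast rectangular $k$-wise matrix multiplication. Proposition 2 below is a statement of that kind for $k=4$, and we claim no priority for it or for the two lemmas behind it. We prove them in full to have the exact form we need. The idea of splitting a sum into parts that are cheap under different groupings was suggested by the merging step in Preprint (2026b).

We also use interpolation near the mean as in Alman and Williams (2017), an encoding in the style of Ruzsa and Szemerédi (1978), and the passage from inequalities to equalities of Vassilevska Williams and Williams (2013).

Our contribution is to make these tools solve all the interval problems exactly, although Dijkstra's algorithm may visit the nodes in a different order in each. The short arc lists and deadlines that we use for this have precedents in parallel shortest path algorithms (Spencer, 1997; Crauser et al., 1998).

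Section 2 defines the problem and the pricing graph. Section 3 develops the algorithm, Section 4 treats sparse networks, and Section 5 concludes.

## 2. Problem formulation

Fix one customer, with origin $o$ and destination $d$ in a directed graph $G=(N,A)$. The graph has $n$ nodes, $m$ arcs and no parallel arcs. In period $t=1,\dots,T$, arc $(v,w)$ costs $c_t(v,w)\in\{0,\dots,W\}\cup\{\infty\}$, where $W\ge2$ and $\infty$ marks an unavailable arc. We assume that every period has an $o$–$d$ path of finite cost. Changing the route at the start of period $t$ costs $e_t\in\{0,\dots,W\}$, with $e_1=0$. A super-path $(p_1,\dots,p_T)$ therefore costs

$$\sum_{t=1}^T c_t(p_t)+\sum_{t=2}^T e_t\,[p_t\ne p_{t-1}],$$

where $[\cdot]$ is one if the enclosed statement holds and zero otherwise. We count operations on words of $O(\log(nTW))$ bits.

The conditions of Gamvros and Raghavan can require exponentially many paths even for $T=2$. Take an odd number $g$ of two-way branchings in series, with branch costs $(0,1)$ in period 1 and $(1,0)$ in period 2, and let $e_2=g+1$. Their conditions then need a complete list or a path common to both lists. Every path costs more than $g/2$ in one of the periods, so some list has at least $2^{g-1}$ paths.

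We use a different pricing graph. First give every unavailable or missing arc, loops included, the cost $W'=nTW+1$. This exceeds the cost of any feasible super-path, so we may assume that $G$ is complete. For an *interval* $(a,b)$, where $0\le a<b\le T$, let $h(a,b)$ be the cost of a shortest $o$–$d$ path under $c_{a+1}+\dots+c_b$.

The pricing graph $G'$ has nodes $0,\dots,T$ and, for each interval, an arc $(a,b)$ of cost $e_{a+1}+h(a,b)$. This arc represents using that shortest path in periods $a+1,\dots,b$. The next observation underlies the earlier polynomial algorithms.

**Proposition 1.** *A shortest path from $0$ to $T$ in $G'$ represents a lowest cost super-path.*

**Proof.** Every path from $0$ to $T$ represents a super-path of no greater cost. Conversely, cutting a super-path at its route changes gives a path in $G'$ of no greater cost. □

## 3. Solution approach

### 3.1. Overview

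We must compute all the values $h(a,b)$. The basic test in a shortest path algorithm compares a label of $v$, plus the length of $(v,w)$, with a label of $w$. In interval $(a,b)$ this length is a difference of two prefix sums. The test thus involves four numbers, each independent of one of the indices $a,b,v,w$.

Sections 3.2 and 3.3 use this property to count the successful tests for all intervals faster than the tests could be performed individually. Section 3.4 reorganizes Dijkstra's algorithm so that it needs few such counts.

### 3.2. Four-index products

In this section $\mathbb F$ is a field of odd prime order, and ranks are taken over $\mathbb F$. We use the following theorem of Lotti and Romani (1983).

> For every $\eta>0$ there is an integer $C$ such that an $M\times M$ matrix can be multiplied by an $M\times M^C$ matrix with $O(M^{C+1+\eta})$ arithmetic operations.

Such an algorithm applies one fixed rational bilinear identity recursively. If $|\mathbb F|\le M$, we can clear denominators, run it on integers of $O(\log M)$ bits, divide exactly, and reduce the result modulo $|\mathbb F|$. This gives the form that we need.

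**(LR)** *If $|\mathbb F|\le M$, a matrix over $\mathbb F$ with at most $M$ rows and columns can be applied to $M^C$ or more vectors with $O(M^{1+\eta})$ operations per vector.*

We first split a product of two equality tests into two parts of low rank. Let $\gamma=1/512$.

**Lemma 1.** *Let $q=2^g$ and let $x,y,x',y'$ range over $\{0,\dots,q-1\}$. In $q^{O(1)}$ operations we can write $[x=x'][y=y']=E'+E''$, where*

1. *$E'$ has rank at most $2q^{2-\gamma}$ as a matrix with rows $(x,y)$ and columns $(x',y')$;*
2. *$E''$ has rank at most $q^{1/2}$ as a matrix with rows $(x,y')$ and columns $(x',y)$.*

**Proof.** With rows $(x,y)$ and columns $(x',y')$, the given function is the identity matrix $I$. Let $S_i$ be the permutation matrix that exchanges the $i$th bits of $x$ and $y$. The matrices $P_i=(I-S_i)/2$ are commuting projections, and $P_i$ has rank one on the four-dimensional space of the two $i$th bits. Hence their joint eigenspace with eigenvalues $\xi\in\{0,1\}^g$ has dimension $3^{g-|\xi|}$, where $|\xi|=\sum_i\xi_i$.

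Interpolate the values $(-1)^j$ at the integers $j$ with $|j-g/4|\le g/32$ by a rational polynomial $f$ of least degree. Its degree is at most $g/16$. The interpolation points are consecutive, so $f$ takes integer values at all integers. By Möbius inversion, $f(|\xi|)$ agrees on $\{0,1\}^g$ with a multilinear polynomial $\hat f(\xi)$ that has integer coefficients and degree at most $g/16$. Put

$$E''=S_1\cdots S_g\,\hat f(P_1,\dots,P_g),\qquad E'=I-E''.$$

On the eigenspace of $\xi$, the matrix $E''$ acts as $(-1)^{|\xi|}f(|\xi|)$. So $E'$ vanishes there unless $|\xi|$ differs from $g/4$ by more than $g/32$. The dimensions, divided by $4^g$, give $|\xi|$ a binomial distribution with parameters $g$ and $1/4$. Hoeffding's inequality bounds the rank of $E'$ by $2\cdot4^ge^{-g/512}\le2q^{2-\gamma}$.

Since $S_i^2=I$, the matrix $E''$ is a linear combination of the products $\prod_{i\notin J}S_i$ with $|J|\le g/16$. The entries of such a product are

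$$\prod_{i\notin J}[x_i=y'_i]\,[x'_i=y_i]\ \prod_{i\in J}[x_i=x'_i]\,[y_i=y'_i].$$

With rows $(x,y')$ and columns $(x',y)$, this has rank at most $4^{|J|}$. The binary entropy of $1/16$ is less than $3/8$, so the total rank is at most

$$\sum_{j\le g/16}\binom gj4^j\le2^{3g/8}\,2^{g/8}=q^{1/2}.\qquad\square$$

For a quadruple $i$, let $i_{-r}$ denote $i$ with its $r$th coordinate deleted. For $u_0\in\{1,\dots,s\}^4$ and $u_1,\dots,u_4\in\{1,\dots,s\}^3$, define

$$H(u_0,\dots,u_4)=\prod_{r=1}^4\,[u_r=(u_0)_{-r}].$$

The *$r$-rank* of a function of these five arguments is its rank as a matrix with rows indexed by $(u_0,u_r)$ and columns indexed by the other three arguments. The $r$-rank of a pointwise product is at most the product of the $r$-ranks.

**Lemma 2.** *In $s^{O(1)}$ operations we can write $H=H_1+H_2+H_3$, where $H_r$ has $r$-rank $O(s^{4-1/2000})$.*

**Proof.** The construction of Behrend (1946) gives a set $\mathcal B\subseteq\{0,\dots,M-1\}$ of size $M^{1-o(1)}$ in which $b_1+b_2+b_3=3b_0$ forces $b_0=b_1=b_2=b_3$. To recall it, take the largest $t$ with $(3\cdot2^t)^t\le M$. Consider the numbers with $t$ digits in base $3\cdot2^t$, all digits below $2^t$, and keep those with the most frequent sum of squared digits. The equation produces no carries, and a point of a sphere is the average of three points of that sphere only if all four coincide.

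Taking $M=q/4$, we can therefore choose a power of two $q=s^{1/2+o(1)}$ and assign to each $i\in\{1,\dots,s\}$ a distinct progression

$$i(t)=x+tb,\qquad t=0,1,2,3,\qquad 0\le x<q/4,\quad b\in\mathcal B.$$

All its terms lie in $\{0,\dots,q-1\}$. Four elements $i_0,i_1,i_2,i_3$ are equal if and only if

$$i_0(0)=i_1(0),\quad i_1(1)=i_2(1),\quad i_2(2)=i_3(2),\quad i_3(3)=i_0(3). \tag{2}$$

Indeed, (2) gives $3b_0=b_1+b_2+b_3$. The four differences then agree, and so do the starting points.

Each coordinate occurs in four of the five arguments of $H$, and $H$ tests whether these occurrences agree. Name the arguments $0,\dots,4$. Apply (2) to coordinates $1,2,3,4$, taking the arguments in the cyclic orders

$$(0,2,3,4),\qquad(0,1,4,3),\qquad(0,1,4,2),\qquad(0,1,3,2),$$

respectively. This writes $H$ as a product of sixteen equality tests, each joining two arguments. A test has $r$-rank at most $q$ if exactly one of its ends is in $\{0,r\}$, and at most one otherwise. Group the tests as $H=\Phi\Psi\Theta$:

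| Factor | Tests |
|---|---|
| $\Phi$ | 04, 13 |
| $\Psi$ | 01, 01, 23, 23 |
| $\Theta$ | 01, 02, 02, 02, 03, 14, 14, 24, 34, 34 |

The 1-rank, 2-rank and 3-rank of $\Theta$ are at most $q^6$, $q^3$ and $q^6$. The 1-rank of $\Psi$ is at most one.

Apply Lemma 1 to $\Phi$, with $x,x',y,y'$ supplied by arguments $0,4,1,3$. We get $\Phi=\Phi'+\Phi''$, where $\Phi'$ has 1-rank at most $2q^{2-\gamma}$ and $\Phi''$ has 3-rank at most $q^{1/2}$. Moreover, $\Phi''$ depends on $(u_0,u_2)$ only through $x$, so its 2-rank is at most $q$.

Next view $\Psi$ as two tests on an alphabet of size $q^2$, with $x,x',y,y'$ supplied by arguments $0,1,2,3$. Lemma 1 gives $\Psi=\Psi'+\Psi''$, where $\Psi'$ has 2-rank at most $2q^{4-2\gamma}$ and $\Psi''$ has 3-rank at most $q$. Set

$$H_1=\Phi'\Psi\Theta,\qquad H_2=\Phi''\Psi'\Theta,\qquad H_3=\Phi''\Psi''\Theta.$$

These sum to $H$. The ranks in question are at most $2q^{8-\gamma}$, $2q^{8-2\gamma}$ and $q^{15/2}$, each of which is at most $s^{4-1/1024+o(1)}$. □

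Now let $I=I_1\times I_2\times I_3\times I_4$ be a product of finite sets, and let $R\subseteq\{1,2,3,4\}$ with $|R|\ge2$. Given arrays $U_r^\alpha$ over $\mathbb F$, their *four-index product of length $D$* is the table

$$Z(i)=\sum_{\alpha=1}^D\ \prod_{r\in R}U_r^\alpha(i_{-r}),\qquad i\in I.$$

**Proposition 2.** *For every $\kappa>0$ there is a constant $C\ge1$ such that, if $|\mathbb F|\le D$ and every $|I_r|\ge D^C$, then $Z$ can be computed with $O(D^\kappa|I|)$ operations.*

**Proof.** We use induction on $|R|$, and may assume that $D$ is large. If $R=\{1,2\}$, then for fixed $i_3,i_4$ the table is the product of an $|I_2|\times D$ matrix and a $D\times|I_1|$ matrix. Cut the first into blocks of $D$ rows and apply (LR). The other pairs are symmetric.

If $|R|\ge3$, assume by symmetry that $1,2,3\in R$, and put $U_4^\alpha=1$ if $4\notin R$. Let $s=D^{2001}$. By Lemma 2 and Gaussian elimination, for $r=1,2,3$ we can write

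$$H_r=\sum_{\beta=1}^{s^4/D}F_{r\beta}(u_0,u_r)\,G_{r\beta}(\bar u_r),$$

where $\bar u_r$ consists of the three arguments other than $u_0$ and $u_r$.

Cut each $I_r$ into blocks of size $s$, padding the last block. An index $i$ becomes a quadruple $j$ of blocks together with a position $u_0$. By the definition of $H$,

$$Z(j,u_0)=\sum_{r=1}^3\sum_{\alpha,\beta}
\Big(\sum_{u_r}F_{r\beta}(u_0,u_r)\,U_r^\alpha(j_{-r},u_r)\Big)
\Big(\sum_{\bar u_r}G_{r\beta}(\bar u_r)\prod_{t\ne r}U_t^\alpha(j_{-t},u_t)\Big). \tag{3}$$

Fix $r,\alpha,\beta$. As a function of $j$, the second bracket is a four-index product of length $s^9$ with factors indexed by $R\setminus\{r\}$, once $G_{r\beta}$ is absorbed into one of them. The induction hypothesis, with exponent $\kappa/(9\cdot2001)$, computes it with $O(D^\kappa)$ operations per quadruple $j$. There are $3s^4$ choices of $(r,\alpha,\beta)$ and $O(|I|/s^4)$ quadruples. All the second brackets thus cost $O(D^\kappa|I|)$.

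Now fix $r$ and $j_{-r}$. The first brackets form an $s^4\times s^4$ matrix, with rows $u_0$ and columns $(\alpha,\beta)$, which does not depend on $j_r$. Formula (3) applies this matrix to one vector for each value of $j_r$. By (LR), with $s^{4\eta}=D^\kappa$, this costs $O(s^4D^\kappa)$ per vector, and $O(D^\kappa|I|)$ in total.

Forming these matrices and the arrays for the induction takes $s^{O(1)}$ operations per triple of blocks. For large enough $C$ this totals $O(|I|)$, and each direction has enough blocks for both (LR) and the induction hypothesis. □

### 3.3. Scanning all intervals together

In this section and the next, $z$ is an integer parameter and $n=kz^2$ for a prime $k\ge z^2$. We will arrange this by adding nodes. Put

$$X_a=n(c_1+\dots+c_a),\qquad \ell_{ab}=X_b-X_a+1.$$

The arc lengths $\ell_{ab}$ are positive integers. Let $\Delta_{ab}(v)$ be the distance from $o$ to $v$ under them. A path has fewer than $n$ arcs, so $h(a,b)=\lfloor\Delta_{ab}(d)/n\rfloor$.

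Choose $B=O(\log(nTW))$ so that $n$ and all values $X_T(v,w)+1$ are below $2^B$. Since $G$ is complete, all distances are below $2^B$ as well. We omit the subscript $ab$ when the interval is clear.

A *scan* uses two partitions of $N$, into *row groups* and *column groups* of at most $z^3$ nodes each. The partitions are common to all intervals. Each interval supplies its own sets $V,V'\subseteq N$ and labels $\lambda,\mu:N\to\{0,\dots,2^B\}$. For each interval, row group $\Gamma$ and column group $\Gamma'$, the scan returns the number of pairs $v\in V\cap\Gamma$, $w\in V'\cap\Gamma'$ with

$$\lambda(v)+\ell(v,w)<\mu(w). \tag{4}$$

**Lemma 3.** *There are constants $z_0$ and $C_0\ge4$ such that, if*

$$z\ge\max\{z_0,B\}\quad\text{and}\quad\min\{T,n\}\ge z^{C_0}, \tag{5}$$

*then a scan takes $O(\sqrt z)$ operations per number returned.*

**Proof.** Use the four indices $(a,b,\Gamma,\Gamma')$, with $0\le a<T$ and $1\le b\le T$. Pairs with $a\ge b$ supply empty sets. Number the positions within each group. One of at most $z^6$ pairs of positions then selects $v\in\Gamma$ and $w\in\Gamma'$. Inequality (4) says that $x_1+x_2+x_3+x_4\ge1$, where

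$$x_1=-X_b(v,w)-1,\qquad x_2=X_a(v,w),\qquad x_3=\mu(w),\qquad x_4=-\lambda(v).$$

For fixed positions, $x_r$ does not depend on the $r$th index, and $|x_r|\le2^B$.

Let $\sigma_j=\sum_r\lfloor x_r/2^j\rfloor$. Then $2\sigma_{j+1}\le\sigma_j\le2\sigma_{j+1}+4$ and $\sigma_{B+1}\le0$. So the indices $j$ with $\sigma_j\ge1$ form an initial segment, possibly empty. At its last index we have $1\le\sigma_j\le4$ and $-1\le\sigma_{j+1}\le0$. Hence

$$[\sigma_0\ge1]=\sum_{j=0}^B\sum_{y=1}^4\sum_{y'=-1}^0[\sigma_j=y\text{ and }\sigma_{j+1}=y']. \tag{6}$$

Replace both equalities in each term by congruences modulo $p$. Sum over the first $z^9$ primes $p$ and over all pairs of positions with $v\in V$ and $w\in V'$, and call the result $Z$.

A true term of (6) contributes $z^9$. A false term contributes at most $B+3$, since each contributing prime divides a nonzero integer of absolute value at most $2^{B+3}$. For large $z$, the false terms together contribute at most $8(B+1)(B+3)z^6<z^9$. The required count is therefore $\lfloor Z/z^9\rfloor$.

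Enumerate the residues modulo $p$ of the eight numbers $\lfloor x_r/2^j\rfloor$ and $\lfloor x_r/2^{j+1}\rfloor$. Each pair of congruences becomes a sum of at most $p^8$ products of four indicators, the $r$th of which depends only on $x_r$. Absorb the requirement that $w$ exists and lies in $V'$ into the third indicator, and the corresponding requirement on $v$ into the fourth.

For large $z$ all the primes used are below $z^{10}$. Thus $Z$ is a four-index product of zero-one arrays, of length at most $z^{97}$. Its integer value can be read off in a prime field of order between $z^{97}$ and $z^{100}$. Pad the length to $D=z^{100}$ and apply Proposition 2 with $\kappa=1/200$, taking $C_0=100C+3$. Every index set has at least $D^C\ge D$ elements, so writing down the arrays costs $O(1)$ per number returned. □

We use scans to answer three kinds of request. For $j=0,\dots,B-1$, an arc has *class* $j$ in an interval if its length lies in $[2^j,2^{j+1})$. For $S\subseteq N$, let $Q_S(v,j)$ be the set of nodes $w\notin S$ such that $(v,w)$ has class $j$. An interval that knows its distances on a set $S\ni o$ may request any of the following.

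- **Relax:** the value $\min_{v\in S}\{\Delta(v)+\ell(v,w)\}$ for every $w$.
- **Count:** the size of $Q_S(v,j)$ for every $v$ and $j$.
- **List:** the sets $Q_S(v,j)$ for one class $j$ and all $v$ in a set $V$, provided that $|V|\le k$ and each of these sets has at most $k$ elements.

In a *round*, every interval makes at most one request.

**Lemma 4.** *Under (5), a round takes $O(BT^2n^2z^{-5/2})$ operations.*

**Proof.** We treat the three kinds in turn, and intervals not concerned supply empty sets. Each scan below has $O(n^2/z^3)$ pairs of groups, so by Lemma 3 it costs $O(T^2n^2z^{-5/2})$.

For Relax, use row groups of size $z^3$ (the last may be smaller) and singleton column groups. With $V=S$, $V'=N$ and $\lambda=\Delta$ on $S$, one scan tells for every $w$ whether the required minimum is below $\mu(w)$. That minimum is below $2^B$ because $o\in S$. A simultaneous binary search takes $B$ scans.

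For Count, exchange the two partitions. Use $V=N$, $V'=N\setminus S$, $\lambda=0$ and $\mu=2^j$ for $j=0,\dots,B$, and take differences.

For List, identify $N$ with $\mathbb Z_k\times\{1,\dots,z^2\}$. A slope $\theta\in\mathbb Z_k$ defines $k$ row groups of size $z^2$, by putting node $(x,y)$ in group $x-\theta y$. Since $k\ge z^2$ is prime, two distinct nodes share a group for at most one slope. For each interval, the average over $\theta$ of $\sum_\Gamma|V\cap\Gamma|^2$ is thus at most $|V|+|V|^2/k\le2k$. By trying all slopes, at cost $O(T^2k^2)$, we find one with

$$\sum_{\text{intervals}}\ \sum_\Gamma|V\cap\Gamma|^2\le2kT^2. \tag{7}$$

Use these row groups, and column groups of size $z$. Two scans, with $\lambda=0$ and $\mu=2^j,2^{j+1}$, reveal which pairs $(\Gamma,\Gamma')$ contain a requested arc. For each such pair we examine directly the $z|V\cap\Gamma|$ arcs from $V\cap\Gamma$ to $\Gamma'$. A row group $\Gamma$ belongs to at most $k|V\cap\Gamma|$ such pairs. By (7), the examinations cost $O(T^2k^2z)=O(T^2n^2/z^3)$ in total. □

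### 3.4. Pricing in MPTR

Each interval now runs the following version of Dijkstra's algorithm. Initially only $o$ is settled. The algorithm proceeds in phases until every node is settled. In each phase, $S$ denotes the set of nodes settled at its start.

**Step 1.** Request Relax, and use the answers as the labels of the unsettled nodes.

**Step 2.** Request Count. Call $(v,j)$ *heavy* if $|Q_S(v,j)|>k$, and *light* otherwise. For every pair that is light for the first time, obtain and store $Q_S(v,j)$. Do this by List requests, class by class, in batches of $k$ nodes with at most one smaller batch per class.

**Step 3.** Set a deadline $\tau=\infty$. While some unsettled node has a label below $\tau$:

- settle an unsettled node $v$ of least label, and record this label as $\Delta(v)$;
- update the labels along all stored arcs leaving $v$;
- for each heavy pair $(v,j)$, replace $\tau$ by $\min\{\tau,\Delta(v)+2^j\}$.

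**Lemma 5.** *The algorithm finds all distances from $o$. It uses at most $2Bz^2+1$ phases and $O(B^2z^2)$ requests.*

**Proof.** The sets $Q_S(v,j)$ shrink as $S$ grows. So a light pair stays light, and its stored list contains its current set.

At any time in Step 3, consider an arc $(v,w)$ from a settled node to an unsettled one. Either it has been accounted for in the label of $w$, or $v$ was settled in this phase and the arc belongs to a heavy pair. In the second case $\Delta(v)+\ell(v,w)\ge\tau$.

Every path from $o$ to an unsettled node uses such an arc. Its length is therefore at least the smaller of $\tau$ and the least unsettled label. Labels are lengths of actual walks, so each settled node receives its correct distance. It also follows that

$$\text{a node left unsettled by a phase has distance at least that phase's final deadline.} \tag{8}$$

Every phase other than the last ends with a finite deadline $\Delta(v)+2^j$, set by a heavy pair $(v,j)$. Assign the phase to class $j$, and call the nodes of $Q_S(v,j)$ its *witnesses*. There are more than $k$ witnesses, and each has distance less than $\Delta(v)+2^{j+1}$.

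Suppose that a later phase is assigned to the same class through the pair $(v',j)$. By (8), $\Delta(v')\ge\Delta(v)+2^j$, so the final deadline of the later phase is at least $\Delta(v)+2^{j+1}$. By (8) again, all witnesses of the earlier phase are settled when the later one ends.

A node is therefore a witness for at most two phases of each class. Each class has at most $2n/k=2z^2$ phases, which proves the bound on the number of phases.

Each of the $Bn$ pairs is listed at most once, so there are at most $Bn/k=Bz^2$ full batches. Apart from these, a phase makes at most $B+2$ requests. □

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Consider any pricing problem as in Section 2, with $n$ nodes, no parallel arcs, $T$ periods, and finite costs and penalties in $\{0,\dots,W\}$. The pricing graph $G'$ contains a lowest cost super-path, and both $G'$ and such a super-path can be computed deterministically with*

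$$O\!\left(\frac{T^2n^2\log(nTW)}{\min\{T,n\}^{\delta}}\right)$$

*operations.*

**Proof.** Let $z=\lfloor\min\{T,n\}^{1/C_0}\rfloor$ and $\delta=1/(8C_0)$. Choose a prime $k$ with $n/z^2\le k\le2\lceil n/z^2\rceil$. Then $k\ge z^2$. Add nodes until there are $kz^2$, and give all new arcs the cost $W'$ in every period. This increases $n$ by at most a constant factor and changes no value $h(a,b)$. It suffices to prove the bound $O(BT^2n^2z^{-1/8})$.

If $z<z_0$ or $B\ge z^{1/8}$, running the usual Dijkstra algorithm for each interval already meets this bound.

Otherwise (5) holds. Compute the prefix sums with $O(Tn^2)$ operations and run the algorithm above for all intervals together, serving the next request of each unfinished interval in every round. By Lemmas 4 and 5, the rounds cost

$$O(B^2z^2)\cdot O(BT^2n^2z^{-5/2})=O(B^3T^2n^2z^{-1/2})=O(T^2n^2z^{-1/8}).$$

Outside the rounds, an interval spends $O(Bn)$ operations per phase on bookkeeping and on building and emptying a binary heap. It stores at most $Bnk$ arcs and uses each at most once in Step 3, at cost $O(\log n)=O(B)$. This totals $O(B^2z^2n+B^2n^2/z^2)$ per interval, which is within the bound because $n\ge z^4$.

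In either case we now know all the values $h(a,b)$. A shortest path in $G'$ takes $O(T^2)$ operations. It has at most $T$ arcs, and we recover the corresponding routes by ordinary Dijkstra runs, at total cost $O(Tn^2)$. By Proposition 1 they form a lowest cost super-path. □

### 3.5. Pricing in MPNP

In the procedure of Gamvros and Raghavan (2012, Sections 3.3–3.5), the duals of the configuration constraints and of the cover inequalities add nonnegative terms to the arc costs, and branching deletes arcs. These changes stay within the model of Section 2. Theorem 1 therefore applies to MPNP as well, at every node of the branch-and-bound tree. The data must first be scaled to integers, so the factor $\log(nTW)$ in (1) reflects the precision of the duals.

## 4. Complexity results for sparse networks

It is natural to ask whether $n^2$ can be replaced by $m$ in (1). We show that this would give an exponential improvement over exhaustive search for satisfiability with clauses of unrestricted width. Kundu et al. (2026) list the hypothesis that no such improvement exists among those not ruled out by the recent algorithms for bounded width. Our reduction uses the split-and-list method of Williams (2005).

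**Theorem 2.** *Let $0<\varepsilon\le1$. Suppose that the pricing problem can be solved with $O(T^2m/\min\{T,m\}^{\varepsilon})$ operations on acyclic series-parallel networks with $m\le2n$, costs in $\{0,1,2\}$ and a common penalty at most $m$. Then satisfiability of CNF formulas with $\nu$ variables and $L$ clauses can be decided in time $2^{(1-\varepsilon/3)\nu}(\nu+L)^{O(1)}$.*

**Proof.** Assume that 3 divides $\nu$, and split the variables into three equal groups. Let $M=2^{\nu/3}$ and $T=2M+1$. Times $1,\dots,M$ stand for the assignments to the first group, and times $M+1,\dots,2M$ for those to the second.

Each arc will have potentials $\phi_0,\dots,\phi_T\in\{0,1\}$, and its cost in period $t$ is $1+\phi_t-\phi_{t-1}$. Every route change costs $L$. The *standard* potential is one at times $1,\dots,M$ and $T$, and zero at all other times.

For each assignment to the third group, create a branch from $o$ to $d$. It consists of an arc with the standard potential, followed by one bundle of parallel arcs for each clause. The bundle contains:

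1. an arc with the standard potential, lowered to zero at those times in $1,\dots,M$ whose assignment does not satisfy the clause;
2. an arc with the standard potential, raised to one at those times in $M+1,\dots,2M$ whose assignment does not satisfy the clause;
3. an arc with the standard potential, present only if the assignment of the branch satisfies the clause.

Add two special $o$–$d$ paths with $L+1$ arcs each. On each of them, one arc has potential zero throughout. The other arcs have $\phi_t=[t=0]$ on the first path and $\phi_t=[t<T]$ on the second.

Define the *gain* of a path on an interval $(a,b)$ as the sum of $\phi_a-\phi_b$ over its arcs. Every $o$–$d$ path has $L+1$ arcs, so gains are at most $L+1$. A super-path whose maximal constant stretches have gains $g_1,\dots,g_r$ costs

$$(L+1)T-L-\sum_{i=1}^r(g_i-L). \tag{9}$$

A gain of $L+1$ needs $\phi_a=1$ and $\phi_b=0$ on every arc. This is impossible on the special paths. On any other branch, the first arc forces $1\le a\le M<b\le2M$. A bundle then contains a suitable arc exactly when its clause is satisfied by the assignment of $a$, of $b$, or of the branch. Thus gain $L+1$ is attainable if and only if the formula is satisfiable.

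If it is attainable, use the first special path before that stretch and the second after it. Each has gain $L$, so (9) is less than $(L+1)T-L$. Otherwise all gains are at most $L$, and (9) is always at least $(L+1)T-L$.

Finally, subdivide every arc, keeping its cost on the first half and giving the second half cost zero. This removes the parallel arcs and ensures that $m\le2n$. We have $M\le m=O(ML)$, and the instance is built in time $M^2(\nu+L)^{O(1)}$. The assumed algorithm solves it with $O(M^{3-\varepsilon}L)$ operations. □

## 5. Concluding remarks

We have shown that on dense networks, with polynomially bounded integer data and a horizon polynomially related to the number of nodes, exact pricing is polynomially faster than solving a shortest path problem for each interval. No condition on lists of shortest paths is needed. On networks with $O(n)$ arcs, a comparable gain would require a new result on satisfiability.

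Several questions remain. Our $\delta$ is tiny, and we have made no attempt to optimize it. We do not know whether a polynomial gain is possible at intermediate densities such as $m=n^{3/2}$. It would also be useful to remove the dependence on $\log W$, since exact dual values can have long encodings.
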